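\documentclass[preprint,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Sp}{{\rm Sp}}
\newcommand{\OSp}{{\rm OSp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Hess}{\operatorname{Hess}}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Simultaneous Descent and Critical Topology on the Symplectic Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Frobenius distance to a symplectic target is known to have a single local minimum on $\Sp(2N,\R)$. This paper derives that fact from a much stronger property of the group. Every symplectic matrix is joined to the target by a rational curve in the group along which the errors on all input vectors decrease at once. As a result, no cost function that increases with these errors has a trap. This covers all unitarily invariant norms, arbitrary left and right weights, nonconvex data losses, and all symplectic Stiefel manifolds. For weighted least squares, every non-optimal critical point is a saddle whose negative curvature obeys a sharp universal bound. For the Frobenius distance, the Hessian index and nullity are determined at every critical point, including the type III points for which no formula was available.
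\end{abstract}

\maketitle

\section{Introduction}

A local search for a prescribed dynamical transformation can fail if the cost function has a trap, that is, a local minimum that is not global. On the compact classical groups, the critical sets of the distance to a target have long been understood through the work of Frankel \cite{Frankel}. Such results were later used for matching problems \cite{Brockett} and for quantum gates \cite{RHR}. Dominy, Ho and Rabitz \cite{DHR} extended the analysis on the unitary group to the cost $\|(U-W)A\|^2$, with an arbitrary weight $A$ on one side.

The noncompact group $\Sp(2N,\R)$ describes linear Hamiltonian dynamics and Gaussian quantum gates. Wu, Chakrabarti and Rabitz \cite{WCR} studied
\begin{equation}\label{frob}
\J_0(S)=\|S-W\|^2,\qquad S,W\in\Sp(2N,\R),
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. They proved that $W$ is the only local minimum and that all other critical points are saddles. Their proof solves the critical equation by singular value decompositions, and so depends on the exact form of (\ref{frob}). The critical points are built from blocks of three types. The Hessian eigenvalues were counted for types I and II under a spacing assumption on $W$, and the count for type III was left open.

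Subsequent work developed optimality conditions and algorithms on the group and on the symplectic Stiefel manifold $\Sp(2k,2N)$ \cite{BCC,GSAS}, with weighted least squares among the test problems \cite{GSS}. Son, Absil, Gao and Stykel \cite{SAGS} showed that $\tr(X^TMX)$ has no traps on $\Sp(2k,2N)$ when $M$ is positive definite. The closest recent result is due to Xie, Zhu and Tang \cite{XZT}. For the Frobenius distance to an arbitrary matrix, they prove that all second-order critical points are global minima if $N\ge2k-1$. They also allow positive definite left weights that commute with the complex structure and whose lowest eigenvalue has complex multiplicity at least $2k-1$. On the group itself, where $k=N$, this range contains only $N=1$.

In this paper the target is symplectic, as in \cite{WCR}, but the dimensions, the weights and the norm are unrestricted. Let $L\ne0$ and $Q\neq0$ be real matrices of sizes $d\times2N$ and $2N\times m$. The columns of $Q$ are input states, and $L$ weights or selects the observed outputs. We consider
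\begin{equation}\label{cost}
\J(S)=\phi\big(E(S)\big),\qquad E(S)=Q^T(S-W)^TL^TL(S-W)Q .
\end{equation}
The real function $\phi$ on positive semidefinite matrices is only assumed to be \emph{monotone}:
\begin{equation}\label{mono}
\phi(E')<\phi(E)\quad\text{whenever } E\ne0 \text{ and } 0\preceq E'\preceq\theta E\text{ for some }\theta<1 .
\end{equation}
Neither convexity nor continuity is required. The global minima of $\J$ are the points with $E(S)=0$. The class includes every unitarily invariant norm of $L(S-W)Q$, in particular the operator norm, which measures the worst-case gate error. If $z_j$ are the columns of $Q$ and $|\cdot|$ is the Euclidean norm, it also includes
\[
\max_j|L(S-W)z_j|\qquad\text{and}\qquad\sum_j\psi_j\big(|L(S-W)z_j|\big)
\]
for any strictly increasing functions $\psi_j$.

Our main result, Theorem \ref{main}, is that none of these landscapes has a trap. The proof does not solve the critical equation. It constructs one curve that lowers all the costs with a given $L$ together. Unlike \cite{XZT}, we make no claim about targets outside the feasible set.

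Section II collects the facts needed about the group. Section III constructs the descent curves, and Section IV proves the main theorem. Section V settles the Hessian count left open in \cite{WCR}. Section VI shows where the absence of traps ends. Sections VII and VIII contain examples and conclusions.

\section{Preliminaries on symplectic matrices}

Let $J=\left(\begin{smallmatrix}0&I_N\\-I_N&0\end{smallmatrix}\right)$. A real matrix $S$ is symplectic if $S^TJS=J$, or equivalently $SJS^T=J$. The tangent vectors to the group at $S$ are the matrices $SJH$ with $H$ symmetric. We write $\OSp(2N,\R)$ for the orthogonal symplectic matrices and $\langle A,A'\rangle=\tr(A^TA')$. The first two properties below are standard; see \cite{WCR}.

\begin{property}
The map $A\mapsto A^\star=J^TA^TJ$ is an isometric involution that reverses products. A matrix is symplectic if and only if $A^\star=A^{-1}$. The Lie algebra is $\{\xi:\xi^\star=-\xi\}$, and its orthogonal complement is $\{A:A^\star=A\}$.
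\end{property}

\begin{property}\label{svd}
The singular values of a symplectic matrix are $e^{\pm w_1},\dots,e^{\pm w_N}$ with $w_j\ge0$. The \emph{exponents} $w_j$ determine the matrix up to left and right factors in $\OSp(2N,\R)$.
\end{property}

The cost (\ref{cost}) depends on $L$ only through $L^TL$. We therefore assume from now on that $L$ has full row rank $d$. The third property is needed when $d<2N$.

\begin{property}\label{lift}
Let $\mathcal R$ be the set of $d\times2N$ matrices $R$ of rank $d$ with $RJR^T=LJL^T$, and let $S$ be symplectic. Every smooth curve $R(t)$ in $\mathcal R$ with $R(0)=LS$ equals $LS(t)$ for small $|t|$, where $S(t)$ is a smooth symplectic curve with $S(0)=S$.
\end{property}
{\bf Proof:} The derivative of $R\mapsto RJR^T$ sends $\dot R$ to $\dot RJR^T-(\dot RJR^T)^T$. It is onto the skew-symmetric matrices when $R$ has rank $d$. Hence $\mathcal R$ is a manifold, and $\dot R$ is tangent to it exactly when $\dot RJR^T$ is symmetric.

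Put $A=LSJ$ and $A^+=A^T(AA^T)^{-1}$. If $\dot R$ is tangent at $LS$, then $\dot RA^T$ is symmetric. Therefore
\[
H=A^+\dot R+(A^+\dot R)^T-A^+\dot RA^T(A^+)^T
\]
is symmetric and satisfies $L(SJH)=AH=\dot R$. So $S\mapsto LS$ is a submersion into $\mathcal R$, and it has a smooth local section through $S$. $\square$

\section{Canonical form of the descent curves}

Fix symplectic matrices $S$ and $W$, and put
\[
R_0=LW,\qquad D=L(S-W),\qquad G=DJR_0^T .
\]
Both $R_0$ and $R_0+D$ lie in $\mathcal R$, so $DJD^T+G-G^T=0$. For a $d\times d$ matrix $K$, consider the curve
\[
R(t)=R_0+(I+tK)^{-1}D .
\]
Wherever $A=I+tK$ is invertible,
\begin{equation}\label{linear}
A\big[R(t)JR(t)^T-R_0JR_0^T\big]A^T=DJD^T+GA^T-AG^T=t\,(GK^T-KG^T).
\end{equation}
The quadratic constraint has thus become the linear condition $GK^T=KG^T$. The idea behind this step is classical. For $L=I$ and invertible $S-W$ the curve is a straight line in Cayley coordinates, and for singular $S-W$ it is related to Wall's description of isometries by bilinear forms \cite{Wall}.

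It remains to choose $K$ so that $(I+tK)^{-1}$ contracts every vector.

\begin{lemma}\label{key}
For every real square matrix $G$ there is an invertible real matrix $K$ such that
\[
GK^T=KG^T\qquad\text{and}\qquad K+K^T\succeq0 .
\]
\end{lemma}

For invertible $G$, the substitution $K=GX$ asks for a nonsingular symmetric $X$ with $GX+XG^T\succeq0$. That case belongs to the inertia theory of Ostrowski, Schneider and Carlson \cite{OS,CS}, and we claim no novelty for it. Singular $G$ is also needed here, so a full proof is given in the Appendix.

\begin{theorem}\label{descent}
Let $K$ be as in Lemma \ref{key}. There is a smooth symplectic curve $S(t)$, defined near $t=0$, with $S(0)=S$ and
\begin{equation}\label{curve}
L\big(S(t)-W\big)=(I+tK)^{-1}L(S-W).
\end{equation}
For any $0\le t<t'$ in its domain there is $\theta<1$ such that
\begin{equation}\label{contract}
|L(S(t')-W)z|^2\le\theta\,|L(S(t)-W)z|^2\qquad\text{for all }z\in\R^{2N}.
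\end{equation}
If $L$ is invertible, the curve is rational, is defined for all $t\ge0$, and tends to $W$ as $t\to\infty$.
\end{theorem}
{\bf Proof:} Put
\begin{equation}\label{Phi}
\Phi(t)=(I+tK)(I+tK)^T=I+t(K+K^T)+t^2KK^T .
\end{equation}
Since $K+K^T\succeq0$ and $KK^T\succ0$, we have $\Phi(t')\succ\Phi(t)\succeq I$ for $0\le t<t'$. In particular $I+tK$ is invertible for all $t\geq0$.

By (\ref{linear}), $R(t)JR(t)^T=LJL^T$. Moreover $R(t)$ has rank $d$ for small $|t|$, so Property \ref{lift} gives $S(t)$. If $L$ is invertible, then $S(t)=L^{-1}R(t)$ satisfies $S(t)JS(t)^T=J$ for all $t\ge0$. It tends to $W$ because $K$ is invertible.

Finally, $|L(S(t)-W)z|^2=(Dz)^T\Phi(t)^{-1}Dz$. The strict inequality $\Phi(t')^{-1}\prec\Phi(t)^{-1}$ gives (\ref{contract}). $\square$

\section{Topology analysis of the landscapes}

The curve (\ref{curve}) depends on neither $Q$ nor $\phi$, so it serves all the costs (\ref{cost}) with the given $L$. At a critical point, $\Hess\J(\delta,\delta)$ denotes the second derivative of $\J$ along any smooth curve with velocity $\delta$. We can now state the main theorem.

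\begin{theorem}\label{main}
Let $W\in\Sp(2N,\R)$, let $L$ and $Q$ be arbitrary, and let $\phi$ be monotone. The cost (\ref{cost}) on $\Sp(2N,\R)$ has the following properties.
\begin{enumerate}
\item[(a)] Every local minimum is global. If $L$ and $Q$ have rank $2N$, then $W$ is the only local minimum.
\item[(b)] If $L$ is invertible, every non-optimal point is joined to $W$ by a rational curve on which $\J$ strictly decreases, and every nonempty sublevel set is path connected.
\item[(c)] Let $S$ be a non-optimal critical point near which $\J$ is $C^2$. If $\lambda\mapsto\phi(\lambda E(S))$ has a positive derivative at $\lambda=1$, then the Hessian at $S$ has a negative eigenvalue.
\item[(d)] For $\J(S)=\|L(S-W)Q\|^2$, every non-optimal critical point is a saddle. It has a tangent vector $\delta$ with
\begin{equation}\label{curv}
\Hess\J(\delta,\delta)=-2\,\|L\delta Q\|^2<0 .
\end{equation}
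\end{enumerate}
\end{theorem}
{\bf Proof:} Let $F=L(S-W)Q$, and let $S(t)$ be the curve of Theorem \ref{descent}. Then
\[
E(S(t))=F^T\Phi(t)^{-1}F .
\]
If $F=0$, the cost is minimal all along the curve. If $F\neq0$, then $E(S(t))\ne0$, and (\ref{mono}) and (\ref{contract}) show that $\J(S(t))$ strictly decreases for $t\ge0$. This proves (a) and (b).

For (c), let $\gamma>0$ be the stated derivative, and choose $c>0$ with $KK^T\succ cI$. Then $\Phi(t)\succ(1+ct^2)I$ for $t>0$, so
\[
\J(S(t))<\phi\!\left(\frac{E(S)}{1+ct^2}\right)=\J(S)-c\gamma t^2+o(t^2).
\]
As $S$ is critical, the Hessian is at most $-2c\gamma$ on the vector $\dot S(0)$.

For (d), expanding the inverse of (\ref{Phi}) gives
\[
\J(S(t))=\|F\|^2-t\,\langle F,(K+K^T)F\rangle+t^2\big(\|(K+K^T)F\|^2-\|K^TF\|^2\big)+O(t^3).
\]
The linear term vanishes at a critical point. Since $K+K^T\succeq0$, this forces $(K+K^T)F=0$. The vector $\delta=\dot S(0)$ then satisfies $L\delta Q=-KF=K^TF\ne0$, which proves (\ref{curv}).

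For a positive direction, use the line $S+tSJzz^T=S\exp(tJzz^T)$, which lies in the group. The second derivative of $\J$ along it is $2|LSJz|^2|Q^Tz|^2$. This is positive for $z$ outside two proper subspaces. $\square$

The derivative condition in (c) holds for every positive power of a unitarily invariant norm. The choice $L=Q=I$ in (d) recovers the theorem of \cite{WCR}, and adds that every saddle has a Hessian eigenvalue at most $-2$ in the induced Euclidean metric, whatever $N$ and $W$ are. The constant is optimal: for $W=I$ and $S=-I$,
\[
\Hess\J_0(\delta,\delta)=2\|\delta\|^2+4\tr(\delta^2)\ge-2\|\delta\|^2 .
\]
Invertibility of $L$ cannot be dropped from (b). For $N=1$ and $W=I$, the cost $S_{12}^2$ has a disconnected zero set.

The same curves settle two further families of problems.

\emph{Symplectic Stiefel manifolds.} By completion of symplectic bases, $\Sp(2k,2N)$ consists of the matrices $SQ_0$, where $Q_0$ selects $k$ conjugate pairs of columns. Write a point as $X=SQ_0$ and the target as $X_0=WQ_0$. The proof above applies to the curves $S(t)Q_0$, with $Q_0Q$ in place of $Q$. Hence Theorem \ref{main} holds for the monotone costs of $L(X-X_0)Q$ for \emph{all} $1\le k\le N$. Uniqueness in (a) now requires $L$ to be invertible and $Q$ to have rank $2k$. For feasible targets, this removes the restrictions on dimensions and weights in the no-trap results of \cite{XZT}.

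\emph{Unitary and pseudo-unitary groups.} Replace transposes by conjugate transposes, $J$ by $i\diag(I_p,-I_q)$, and $\langle\cdot,\cdot\rangle$ by the real part of the trace product. Property \ref{lift} and identity (\ref{linear}) use only that $J$ is invertible and skew-Hermitian. The complex form of Lemma \ref{key} is proved in the Appendix. Therefore Theorem \ref{descent}, parts (a)--(c) and formula (\ref{curv}) hold on $U(p,q)$ with complex $L$ and $Q$. For $q=0$ this extends the absence of traps for the one-sided cost of \cite{DHR} to two-sided weights and all monotone costs.

\section{Hessian analysis for the Frobenius distance}

For the cost (\ref{frob}) we now determine the full inertia of every critical point. The three block types, the commutation argument and the splitting of the Hessian into two parts come from \cite{WCR}. We derive the canonical form again, in coordinates that make type III tractable.

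\subsection{Canonical form of a critical point}

Put $B=S^TS$, $C=S^TW$ and $\Xi=B-C$. For $\xi$ in the Lie algebra,
\[
\J_0(Se^{t\xi})=\J_0(S)+2t\langle\Xi,\xi\rangle+t^2\h(\xi)+O(t^3),\qquad
\h(\xi)=\langle\xi,B\xi\rangle+\langle\Xi,\xi^2\rangle .
\]
Thus $S$ is critical if and only if $\Xi^\star=\Xi$, that is, $B-B^{-1}=C-C^{-1}$. Assume this. Since $B\succ0$ is a polynomial in $B-B^{-1}$, it commutes with $C$ and $\Xi$. The identity $I=C^\star C=(B^{-1}-\Xi)(B-\Xi)$ then shows that
\[
\Pi=(B+B^{-1})^{-1}\Xi\qquad\text{satisfies}\qquad\Pi^2=\Pi=\Pi^\star .
\]

There is an orthogonal splitting $\R^{2N}=\ell\oplus J\ell$ into subspaces invariant under $B$ and $\Pi$, with $B\succeq I$ on $\ell$. To see this, note that $J$ exchanges reciprocal eigenspaces of $B$. We put those with eigenvalue greater than one into $\ell$, and it remains to split $\ker(B-I)$.

On that kernel $A=\Pi J$ is skew-symmetric. Write $A=\sum_jc_j(f_jh_j^T-h_jf_j^T)$ with orthonormal vectors $f_j,h_j$ and $c_j>0$. From $\Pi^2=\Pi$ we get $AJA=-A$, so $f_i,h_i$ are orthogonal to $Jf_j,Jh_j$ for $i\ne j$. Hence the spaces $\ell_j={\rm span}(f_j,Jh_j)$ and $J\ell_j$ are all mutually orthogonal. The map $\Pi=-AJ$ sends $\ell_j$ into $\R f_j$ and $J\ell_j$ into $\R h_j$. It vanishes on the orthogonal complement of these spaces in $\ker(B-I)$. That complement is $J$-invariant and can be split arbitrarily.

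On each eigenspace of $B$ in $\ell$, the idempotent $\Pi$ has the form $\left(\begin{smallmatrix}I&T\\0&0\end{smallmatrix}\right)$ in an orthonormal basis. A singular value decomposition of $T$ splits it into blocks $0$, $1$ and $\left(\begin{smallmatrix}1&r\\0&0\end{smallmatrix}\right)$ with $r>0$; this is the usual two-subspace decomposition \cite{Halmos}. After multiplying $S$ and $W$ on the right by one element of $\OSp(2N,\R)$, we obtain
\[
B=\diag(\Theta,\Theta^{-1}),\quad\Xi=\diag(\sigma,\sigma^T),\qquad
\Theta=\bigoplus_ie^{b_i}I,\quad\sigma=\bigoplus_i\sigma_i ,
\]
with $b_i\ge0$.

Since $W^TW=C^TB^{-1}C$, the exponents of $W$ are read from the singular values of the blocks $e^{-b/2}(e^bI-\sigma)$. With $\mu=2\cosh b$, there are three types.
\begin{enumerate}
\item[I.] $\sigma=0$. The block carries the exponent $w=b/2$.
\item[II.] $\sigma=\mu$. The block carries the exponent $w=3b/2$.
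\item[III.] $\sigma$ is a $2\times2$ matrix of rank one with trace $\mu$ and norm $s=2\cosh g$, where $g>b$. Diagonalizing its symmetric part gives
\[
\sigma=\frac12\begin{pmatrix}\mu+s&a\\-a&\mu-s\end{pmatrix},\qquad a^2=s^2-\mu^2>0 .
\]
The matrix $e^{-b/2}(e^bI-\sigma)$ has determinant $-e^{-b}$ and squared norm $2e^{-b}\cosh2g$. So the block carries the two exponents $u=g-b/2$ and $v=g+b/2$. The conditions $g>b\ge0$ mean $u\le v<3u$.
\end{enumerate}
Every distribution of the exponents of $W$ into such blocks occurs. Indeed, $B^{1/2}$ is critical for the symplectic target $B^{-1/2}(B-\Xi)$, and Property \ref{svd} carries this target to $W$.

\subsection{Counting the Hessian eigenvalues}

Attach two \emph{test numbers} to each unordered pair of distinct blocks according to the following table. Pairs I--I and II--II receive none.
\begin{center}
\begin{tabular}{l|l}
\hline
Pair of blocks & Test numbers\\
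\hline
I$(w)$, II$(w')$ & $w'-w,\quad w'-3w$\\
I$(w)$, III$(u,v)$ & $u-w,\quad v-w$\\
II$(w)$, III$(u,v)$ & $w-u,\quad w-v$\\
III$(u,v)$, III$(u',v')$\quad & $(v-u')(v'-u),\quad(v-v')(u'-u)$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{index}
Let $W$ be any symplectic matrix, and let $S$ be a critical point of $\J_0$ with $n_2$ blocks of type II and $n_3$ blocks of type III. The numbers of negative and zero Hessian eigenvalues at $S$ are
\begin{align*}
\D_-&=(n_2+n_3)^2+n_3(n_3+1)+\#\{\text{positive test numbers}\},\\
\D_0&=\#\{\text{zero test numbers}\}.
\end{align*}
In particular, $\J_0$ is a Morse function if and only if $w_i\ne w_j$ and $w_i\ne3w_j$ for all $i\ne j$.
\end{theorem}
{\bf Proof:} Write $\xi=\left(\begin{smallmatrix}Z&X\\Y&-Z^T\end{smallmatrix}\right)$ with $X,Y$ symmetric. Then
\[
\h=\big[\tr(X\Theta X+Y\Theta^{-1}Y)+2\langle\sigma,XY\rangle\big]
+\big[\tr(Z^T\Theta Z+Z\Theta^{-1}Z^T)+2\langle\sigma,Z^2\rangle\big].
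\]
This is a direct sum of forms indexed by single blocks and by pairs of blocks.

\emph{Pairs of blocks.} A pair, numbered $1$ and $2$, contributes the two forms
\begin{align*}
&(e^{b_1}+e^{b_2})\|X_{12}\|^2+(e^{-b_1}+e^{-b_2})\|Y_{12}\|^2+2\langle X_{12},\sigma_1Y_{12}+Y_{12}\sigma_2^T\rangle,\\
&(e^{b_1}+e^{-b_2})\|Z_{12}\|^2+(e^{-b_1}+e^{b_2})\|Z_{21}\|^2+2\langle Z_{12},\sigma_1Z_{21}^T+Z_{21}^T\sigma_2\rangle .
\end{align*}
A form $\alpha|f|^2+\alpha'|h|^2+2\langle f,Mh\rangle$ with $\alpha,\alpha'>0$ has one negative eigenvalue for each singular value of $M$ above the threshold $\sqrt{\alpha\alpha'}$. It has one zero eigenvalue for each singular value equal to the threshold.

Let $\rho=\diag(1,-1)$. A type III block satisfies $\sigma^T=\rho\sigma\rho$. In both forms, therefore, the singular values are those of
\[
M=\sigma_1\otimes I+I\otimes\sigma_2 .
\]
The two thresholds are $x_\mp=2\cosh\frac{b_1\mp b_2}2$. Let $x$ be either threshold and $y$ the other. Then $x,y\ge2$ and
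\begin{equation}\label{xy}
xy=\mu_1+\mu_2,\qquad x^2+y^2-4=\mu_1\mu_2 .
\end{equation}

(1) For I--I we have $M=0$, and both forms are positive definite. For II--II we have $M=xy>x$, which gives two negative eigenvalues in total.

(2) For I$(w)$--II$(w')$ we have $M=2\cosh(2w'/3)$ and $x_\pm=2\cosh(w\pm w'/3)$. So $M-x_+$ has the sign of $w'-3w$, and $M-x_-$ has the sign of $w'-w$.

(3) For I$(w)$--III$(u,v)$ the singular values are $s_2$ and $0$, and $x_\pm=2\cosh(w\pm b_2/2)$. Since $g_2>b_2/2$, the differences $s_2-x_+$ and $s_2-x_-$ have the signs of $u-w$ and $v-w$.

(4) For II$(w)$--III$(u,v)$ the matrix $M\rho$ is symmetric, with trace $s_2$ and determinant $-\mu_1xy$. The singular values of $M$ are thus $m+s_2$ and $m$, where $m(m+s_2)=\mu_1xy$. The larger is at least the eigenvalue $xy$ of $M$. It exceeds both thresholds and gives two negative eigenvalues. The difference $m-x$ has the sign of
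\[
\mu_1y-x-s_2=2\cosh(w\pm b_2/2)-2\cosh g_2\qquad(y=x_\pm).
\]
These are the signs of $w-u$ and $w-v$.

(5) For III--III put $\tau_i=\sigma_i\rho$. This matrix is symmetric of rank one, with $\tr\tau_i=s_i$, $\tau_i^2=s_i\tau_i$ and $\tr(\tau_i\rho)=\mu_i$. The matrix
\[
M'=M(\rho\otimes\rho)=\tau_1\otimes\rho+\rho\otimes\tau_2
\]
is symmetric and traceless. It is singular because $M$ annihilates $\ker\sigma_1\otimes\ker\sigma_2$. Expanding its powers gives $\tr M'^2=2p$ and $\tr M'^3=3q$, where
\[
p=s_1^2+s_2^2+\mu_1\mu_2,\qquad q=s_1s_2(\mu_1+\mu_2)>0 .
\]
Its characteristic polynomial is therefore $\lambda(\lambda^3-p\lambda-q)$. Its eigenvalues are $0,m_1,-m_2,-m_3$, with $m_2\ge m_3>0$ and $m_1=m_2+m_3$. By $s_i>\mu_i$ and (\ref{xy}),
\[
3m_2^2\ge m_2^2+m_2m_3+m_3^2=p>3\mu_1\mu_2\ge3x^2 .
\]
So $m_1$ and $m_2$ exceed both thresholds, which gives four negative eigenvalues. For $m_3$, use (\ref{xy}) again:
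\begin{align*}
(x+m_1)(m_2-x)(m_3-x)&=x^3-px+q=-x\,(y^2-s_1s_2y+s_1^2+s_2^2-4)\\
&=x\,\big(2\cosh(g_1+g_2)-y\big)\big(y-2\cosh(g_1-g_2)\big).
\end{align*}
The middle factor is positive because $g_i>b_i$. For $y=x_\pm$, the difference $m_3-x$ therefore has the sign of $\frac14(b_1\pm b_2)^2-(g_1-g_2)^2$. These two expressions are the test numbers in the last row of the table.

\emph{Single blocks.} A type I block gives a positive definite form. A type II block gives $e^bX^2+e^{-b}Y^2+2\mu XY+3\mu Z^2$, which is nondegenerate with one negative eigenvalue.

For a type III block, the first part of $\h$ is $e^b\|X\|^2+e^{-b}\|Y\|^2+\langle X,MY\rangle$, where $MY=\sigma Y+Y\sigma^T$. We must compare the singular values of $M$ on symmetric matrices with $2$. The operator $M$ preserves the symmetric matrices and acts as $\mu$ on the skew-symmetric ones. Case (5) with equal blocks gives $m_1>m_2>x_+=\mu\ge2$. Hence $m_3=\mu$, and the singular values on symmetric matrices are $m_1,m_2,0$. This part is nondegenerate with two negative eigenvalues.

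In the second part put $Z=\left(\begin{smallmatrix}c_0+c_1&c_2+c_3\\c_2-c_3&c_0-c_1\end{smallmatrix}\right)$. Then
\[
\mu\|Z\|^2+2\langle\sigma,Z^2\rangle=4\mu(c_1^2+c_2^2)+4c_0(\mu c_0+sc_1+ac_3).
\]
Since $a\neq0$, this form is nondegenerate with one negative eigenvalue.

The negative eigenvalues that do not depend on a test number add up to
\[
n_2+3n_3+2\binom{n_2}2+2n_2n_3+4\binom{n_3}2=(n_2+n_3)^2+n_3(n_3+1).
\]
This proves the formulas. A test number can vanish only if $w_i=w_j$ or $w_i=3w_j$ for some $i\ne j$. Conversely, in either case one vanishes when $w_i$ is given type II and $w_j$ type I. $\square$

\section{Landscapes for other norms and on the compact subgroup}

In (\ref{cost}), all output errors are measured with one Euclidean norm or seminorm $|L\,\cdot|$. Among norms, this is exactly the condition under which simultaneous descent is possible.

\begin{theorem}\label{converse}
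Let $\nu_1,\nu_2$ be norms on $\R^{2N}$, possibly equal, and let $W$ be symplectic. Suppose that every symplectic $S\ne W$ is a limit of symplectic matrices $S_n\ne S$ with
\[
\nu_\alpha\big((S_n-W)z\big)\le\nu_\alpha\big((S-W)z\big)\qquad\text{for all }z\text{ and }\alpha=1,2 .
\]
Then $\nu_1$ and $\nu_2$ are proportional and come from an inner product.
\end{theorem}
{\bf Proof:} Right multiplication by $W^{-1}$ reduces the claim to $W=I$. Let $V$ be a plane on which the symplectic form is nondegenerate. Take $S=-I$ on $V$ and $S=I$ on its symplectic complement. Each $S_n$ must fix that complement pointwise, so it preserves $V$.

Write $S_n|_V=-(I+2\varepsilon_n\xi_n)$ with $\|\xi_n\|=1$ and $0<\varepsilon_n\to0$, and pass to a subsequence with $\xi_n\to\xi$. Since $\det S_n|_V=1$, we have $\tr\xi=0$. By hypothesis $I+\varepsilon_n\xi_n$ is nonexpansive for both norms on $V$. So is
\[
e^{t\xi}=\lim_n(I+\varepsilon_n\xi_n)^{\lfloor t/\varepsilon_n\rfloor},\qquad t\ge0 .
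\]
This map preserves area, so it carries both unit balls onto themselves. A nontrivial bounded one-parameter subgroup of ${\rm SL}(2,\R)$ is conjugate to the rotation group. The two unit circles in $V$ are therefore homothetic ellipses.

The pairs $z,z'$ with $z^TJz'\ne0$ are dense. By continuity, the parallelogram law and the identity $\nu_1(z)\nu_2(z')=\nu_2(z)\nu_1(z')$ hold for all pairs. A norm that obeys the parallelogram law comes from an inner product \cite{JvN}. $\square$

Traps do appear when two output norms are mixed. Take $N=1$, $W=I$ and the entrywise weighted cost
\[
(S_{11}-1)^2+(S_{22}-1)^2+3S_{12}^2+3S_{21}^2 .
\]
Near $-I$, put $S_{11}=-1+\alpha$ and eliminate $S_{22}$ using $\det S=1$. To second order the cost is $8+6\alpha^2+3S_{12}^2+4S_{12}S_{21}+3S_{21}^2$. So $-I$ is a nondegenerate trap.

Traps also appear when a cost (\ref{cost}) is restricted to $\OSp(2N,\R)$, in contrast with the unweighted case treated in \cite{WCR}. The elements of this subgroup are $\left(\begin{smallmatrix}X&Y\\-Y&X\end{smallmatrix}\right)$ with $U=X-iY$ unitary. For $W=I$, $L=\diag(aI_N,I_N)$ and $Q=\diag(I_N,aI_N)$,
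\[
\|L(S-I)Q\|^2=2a^2\|X-I\|^2+(a^4+1)\|Y\|^2 .
\]
On the compact set ${\rm Re}\det U=0$ we have $\|Y\|\ge c$ for some $c>0$. The point $U=\diag(-1,1,\dots,1)$ has cost $8a^2$. If $a^2c^2>8$, the minimum over ${\rm Re}\det U\le0$ is therefore attained in the open set ${\rm Re}\det U<0$, and it is a trap. By Theorem \ref{main}, it ceases to be one when the noncompact directions are allowed.

\section{Examples}

Consider the SUM gate studied in \cite{WCR},
\[
W=\diag\left(\begin{pmatrix}1&0\\1&1\end{pmatrix},\begin{pmatrix}1&-1\\0&1\end{pmatrix}\right),
\]
and its type III critical point $S=\diag(1,-1,1,-1)$. With $L=I$ and $h=e_3-2e_4$, one finds $G=e_2h^T-he_2^T$. We may take $K=G$ on ${\rm span}(e_2,h)$ and $K=I$ on the orthogonal complement. Writing $\lambda=1/(1+5t^2)$, the descent curve is
\[
S(t)=\begin{pmatrix}
1&0&0&0\\
1-\lambda&1-2\lambda&0&-5t\lambda\\
-t\lambda&-2t\lambda&1&\lambda-1\\
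2t\lambda&4t\lambda&0&1-2\lambda
\end{pmatrix}.
\]
It is a semicircle with diameter from $S$ to $W$. Along it, $|(S(t)-W)z|^2=\lambda|(S-W)z|^2$ for every $z$.

The two exponents of the SUM gate are equal. For the patterns (I,I), (II,II), (I,II) and III, Theorem \ref{index} gives $(\D_-,\D_0)=(0,0)$, $(4,0)$, $(1,1)$ and $(3,0)$. This agrees with the table in \cite{WCR}, where the last entry was found numerically.

For a case with interacting blocks, let $N=3$ and $w_1<w_2<w_3<3w_1$. Place a type III block on $(w_1,w_2)$, $(w_1,w_3)$ or $(w_2,w_3)$. The Morse indices are $3,4,5$ if the remaining block has type I, and $8,7,6$ if it has type II.

\section{Conclusion}

The absence of traps on the symplectic group does not depend on the symmetry of the Frobenius norm. The errors on all inputs can always be reduced together, so every monotone cost with a symplectic target is free of traps, on the group and on all of its Stiefel manifolds. Simultaneous descent for an output norm holds precisely when that norm is Euclidean. For the Frobenius distance, the inertia of every critical point is given by comparisons among the singular values of the target.

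These statements are kinematic. They apply to a control problem wherever the map from controls to propagators is locally open.

\appendix
\section{Proof of Lemma \ref{key}}

The two conditions and the invertibility of $K$ are preserved by direct sums, by $G\mapsto-G$, and by $(G,K)\mapsto(TGT^{-1},TKT^T)$ for invertible $T$. By the real Jordan form, three cases suffice.

Let $U_n$ be the $n\times n$ shift, with $U_ne_j=e_{j-1}$ and $e_0=0$. Put $P_n=\sum_{j=1}^n(-1)^je_je_{n+1-j}^T$. This matrix is invertible and satisfies
\[
P_n^T=(-1)^{n+1}P_n,\qquad U_nP_n+P_nU_n^T=0 .
\]
Note that a skew-symmetric $K$ meets both conditions as soon as $GK+KG^T=0$.

(1) \emph{All eigenvalues of $G$ have positive real part.} The symmetric matrix $X=\int_0^\infty e^{-tG}e^{-tG^T}dt$ solves $GX+XG^T=I$. Take $K=GX$. Then $KG^T$ is symmetric and $K+K^T=I$, which also makes $K$ invertible.

(2) \emph{$G$ is a real Jordan block for the eigenvalues $\pm i\omega$.} Here $G=U_n\otimes I_2+\omega I_n\otimes\epsilon$ with $\epsilon=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The matrix $K=P_n\otimes\epsilon^n$ is invertible and skew-symmetric, and $GK+KG^T=0$.

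(3) \emph{$G=U_n$.} For even $n$, take $K=P_n$. For $n=2r+1$, take
\[
K=\sum_{j=1}^n\kappa_je_je_{n+1-j}^T,\qquad
\kappa_j=\begin{cases}(-1)^{r-j},&j\le r,\\(-1)^{j-r-1},&j>r.\end{cases}
\]
This matrix is invertible. The product $KU_n^T=\sum_{j<n}\kappa_je_je_{n-j}^T$ is symmetric because $\kappa_j=\kappa_{n-j}$. Also $\kappa_{n+1-j}=-\kappa_j$ for $j\ne r+1$, so $K+K^T=2e_{r+1}e_{r+1}^T\succeq0$. $\square$

Over $\mathbb C$, with conjugate transposes, case (1) is unchanged. The remaining Jordan blocks are $G=i\omega I+U_n$ with $\omega$ real. For these, $K=i^nP_n$ is invertible and skew-Hermitian, and $GK+KG^*=0$.

\end{document}
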